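# Worst-case ratios between the Lift-and-Project, DRL\* and RLT bounds for 0–1 packing problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Minoux and Ouzia introduced the block-decomposable hierarchy DRL\*, which lies between the Lift-and-Project (L&P) and Sherali–Adams (RLT) hierarchies. On multidimensional knapsack instances they found its rank 2 bound close to the RLT bound and clearly better than the L&P bound. We study the worst case of these comparisons over all 0–1 mixed integer packing problems, that is, maximization problems with nonnegative data. For every $d\ge1$, the rank $d$ DRL\* bound is at most $(d+1)/d$ times the rank $d$ RLT bound, and this constant is best possible. In contrast, the worst-case ratio between the rank $d$ L&P and DRL\* bounds is exactly $(d+2)/2$ for $d\ge8$, and lies between $(d+2)/2$ and $(d+3)/2$ for $2\le d\le7$. The lower bound $(d+2)/2$ persists when the L&P rank is raised to any fixed value. We also show that the worst-case ratio between ranks $r$ and $d$ of RLT on packing problems is exactly $(d+1)/r$, for $1\le r<d$.

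## 1. Introduction

Consider a 0–1 mixed integer program whose variables are indexed by a finite set $N$, the binary ones by $E\subseteq N$. Its linear relaxation is

$$Q=\{x\in\mathbb R^N:\ Ax\le b,\ \ x\ge0,\ \ x_j\le1\text{ for all }j\in E\}.\tag{1}$$

We speak of a *packing problem* when $c^{T}x$ is to be maximized and $A$, $b$ and $c$ are nonnegative. The case $E=N$ is the multidimensional knapsack problem.

Several hierarchies strengthen $Q$ by reformulation and linearization, notably those of Sherali–Adams [11], Lovász–Schrijver [9] and Balas–Ceria–Cornuéjols [2]. Comparative studies can be found in [8] and [1]. Minoux and Ouzia [10] added the hierarchy DRL\*, whose star we omit in formulas. The closures of rank $d$ satisfy

$$\mathrm{RLT}^d\subseteq\mathrm{DRL}^d\subseteq\mathrm{L\&P}^d.$$

DRL\* is obtained from RLT by dropping certain symmetry conditions, which makes it block-decomposable. In the linear knapsack experiments of [10], the rank 2 DRL\* bound is always less than $1.006$ times the RLT bound, while the L&P bound is noticeably weaker. The theorems of [10] concern inclusion and equality of closures, and do not say how much is lost when the closures differ. That is the question studied here.

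Following the worst-case approach of Goemans [5], we compare two closures $R$ and $R'$ through

$$\rho(R,R')=\sup\frac{z(R)}{z(R')},\qquad z(R)=\max\{c^Tx:x\in R\}.$$

The supremum is over all packing problems with $0<z(R')<\infty$. Table 1 gives our results. The upper bounds allow continuous variables, and all the lower bounds come from pure multidimensional knapsack problems.

**Table 1.** Worst-case ratios on packing problems.

| $R$ | $R'$ | Range | $\rho(R,R')$ |
|---|---|---|---|
| $\mathrm{DRL}^d$ | $\mathrm{RLT}^d$ | $d\ge1$ | $(d+1)/d$ |
| $\mathrm{DRL}^r$ or $\mathrm{RLT}^r$ | $\mathrm{DRL}^d$ or $\mathrm{RLT}^d$ | $1\le r<d$ | $(d+1)/r$ |
| $\mathrm{L\&P}^2$ | $\mathrm{DRL}^d$ or $\mathrm{RLT}^d$ | $d\ge3$ | $(d+3)/2$ |
| $\mathrm{L\&P}^k$ | $\mathrm{DRL}^d$ or $\mathrm{RLT}^d$ | $k\ge3,\ d\ge8$ | $(d+2)/2$ |
| $\mathrm{L\&P}^k$ | $\mathrm{DRL}^d$ or $\mathrm{RLT}^d$ | other $k,d\ge2$ | in $[\frac{d+2}2,\frac{d+3}2]$ |

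Since $\mathrm{L\&P}^1=\mathrm{DRL}^1$, the first two rows also cover $k=1$. The two decomposable hierarchies therefore behave in opposite ways as the rank grows. The worst-case ratio to RLT of the same rank tends to one for DRL\* and to infinity for L&P.

The closest earlier results we know are those of Bodur, Del Pia, Dey and Molinaro [3]; see also [4] for aggregation cuts. They prove that a packing set containing all unit vectors is within the tight factor 2 of its split closure. In dimension $n$, they obtain the factor $\min\{2^k,n\}+1$ for the $k$-branch split closure. These results compare a closure with the set to which it is applied. We are not aware of earlier sharp ratios between these hierarchies at arbitrary rank.

Two ingredients of our proofs are familiar. Solutions whose higher-order products are set to zero appear in lower bounds for stable sets [9] and for the knapsack problem [7]. Parity constraints are a standard source of hard instances [6].

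Section 2 recalls the hierarchies. Section 3 compares DRL\* with RLT, and Section 4 compares L&P with both. Section 5 gives applications, and Section 6 concludes.

## 2. Reformulation–Linearization hierarchies on packing problems

In this section we fix notation and give a way of constructing feasible solutions. Ranks are always at most $|E|$, and $\chi^J$ denotes the incidence vector of a set $J$.

Let $C$ be the convex cone

$$C=\{(y_0,y):\ y_0\ge0,\ \ y\ge0,\ \ Ay\le by_0,\ \ y_j\le y_0\text{ for all }j\in E\}.$$

The packing structure will be used through the following property:

$$(y_0,y)\in C\ \text{ and }\ 0\le y'\le y\quad\Longrightarrow\quad(y_0,y')\in C.\tag{2}$$

### 2.1. The three closures

A point belongs to $\mathrm{L\&P}^k$ if, for every $S\subseteq E$ with $|S|\le k$, it is a convex combination of points of $Q$ that are binary on $S$.

A *rank $d$ solution* for $x$ is a family of vectors $\theta^H=(\theta^H_0,(\theta^H_j)_{j\in N})$, indexed by the sets $H\subseteq E$ with $|H|\le d$, such that $\theta^\emptyset=(1,x)$ and

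$$\theta^H_j=\theta_0^{H\cup\{j\}}\qquad\text{for all }j\in E\text{ with }|H\cup\{j\}|\le d,\tag{3}$$

$$\Theta^{J,S}:=\sum_{J\subseteq H\subseteq S}(-1)^{|H\setminus J|}\,\theta^H\in C\qquad\text{for all }J\subseteq S\subseteq E,\ |S|=d.\tag{4}$$

The closure $\mathrm{DRL}^d$ is the set of points that have a rank $d$ solution. This is the description in [10, Section 2.3], with the implied equalities of [10, Proposition 7] included.

A solution is *symmetric* if, for $j\in E$, the value $\theta^H_j$ depends only on $H\cup\{j\}$ even when this set has $d+1$ elements. The closure $\mathrm{RLT}^d$ is the set of points that have a symmetric rank $d$ solution [10, Theorem 9].

We write $w_H=\theta^H_0$, with the abbreviations $w_i$ and $w_{ij}$. For symmetric solutions we also write $w_{H\cup\{j\}}=\theta^H_j$ in degree $d+1$.

Since $\Theta^{J,S}=\Theta^{J,S\cup\{i\}}+\Theta^{J\cup\{i\},S\cup\{i\}}$ for $i\in E\setminus S$, condition (4) also holds for $|S|<d$. Möbius inversion gives

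$$\theta^H=\sum_{H\subseteq J\subseteq S}\Theta^{J,S}\qquad\text{for all }H\subseteq S.\tag{5}$$

In particular $\theta^H\in C$, and $0\le\theta^{H'}\le\theta^H$ whenever $H\subseteq H'$.

Suppose that $E=N$ and that the solution is symmetric. Let $\Lambda$ be the linear functional that sends $\prod_{j\in H}x_j$ to $w_H$, with $x_j^2$ identified with $x_j$. Then (4) says that

$$\Lambda(Fg)\ge0.\tag{6}$$

Here $F$ is any product of at most $d$ terms $x_j$ or $1-x_j$ with distinct indices. The function $g$ is any *slack*, meaning a nonnegative combination of the constant 1 and the slacks of the inequalities in (1).

### 2.2. Constructing solutions block by block

**Lemma 1.** *Let $E=N$. For each $S\subseteq E$ with $|S|=d$, let $X^S$ be a random point of $Q$ that is binary on $S$. Suppose there are numbers $w_H$, not depending on $S$, such that*

$$\mathbb E\prod_{j\in H}X^S_j=w_H\qquad\text{whenever }|H|\le d\text{ and }|H\setminus S|\le1.$$

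*Then $(w_j)_{j\in E}\in\mathrm{DRL}^d$. If the same also holds for $|H|=d+1$, this point belongs to $\mathrm{RLT}^d$.*

**Proof.** Put $\theta^H_0=w_H$, and define $\theta^H_j$ by (3) wherever (3) applies. The remaining entries have $|H|=d$ and $j\notin H$. Define them as $\mathbb E[X^H_j\prod_{i\in H}X^H_i]$.

For $H\subseteq S$ we then have $\theta^H=\mathbb E[(1,X^S)\prod_{i\in H}X^S_i]$. So $\Theta^{J,S}$ is the expectation of $(1,X^S)$ times the indicator that $X^S$ agrees with $\chi^J$ on $S$. This vector lies in $C$. The additional hypothesis gives symmetry. ∎

## 3. Worst-case ratio between the DRL\* and RLT closures

We first construct instances on which the bounds are far apart. We then prove that no packing problem is worse.

### 3.1. Two families of examples

Fix $d\ge1$ and an integer $q\ge3$, and put $\varepsilon=1/q$. The first example has binary variables $x_{i,+},x_{i,-}$ for $1\le i\le d$, and $y_j$ for $1\le j\le q^2$. Call $\tau\in\{+,-\}^d$ even or odd according to its number of minus signs, and set

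$$s_i=x_{i,+}+x_{i,-},\qquad x(\tau)=\sum_{i=1}^dx_{i,\tau_i},\qquad L=\varepsilon\sum_jy_j.$$

The problem is to maximize $s_1+\dots+s_d+L$ subject to

$$s_i\le1\ \text{ for all }i,\qquad L\le1,\tag{7}$$

$$x(\tau)+L\le d+\varepsilon\qquad\text{for all odd }\tau,\tag{8}$$

$$x(\tau)+y_j\le d+\varepsilon\qquad\text{for all even }\tau\text{ and all }j.\tag{9}$$

**Proposition 2.** *For the problem (7)–(9),*

$$z(\mathrm{DRL}^d)\ge d+\frac q{q+d}\qquad\text{and}\qquad z(\mathrm{RLT}^d)\le d+\frac2q.$$

**Proof.** *The DRL\* bound.* Let $\alpha=1/(q+d)$, and let $S$ be a set of $d$ variables. We define $X^S$ by choosing a sign vector $\sigma$ and a vector $y$ as follows, and then setting $x_{i,\sigma_i}=1$ and $x_{i,-\sigma_i}=0$.

- With probability $q\alpha$, choose $\sigma$ uniformly among the even vectors. Put $y_j=0$ for the variables $y_j$ in $S$, and $y_j=\varepsilon$ for the others.
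- With probability $d\alpha$, choose $\sigma$ uniformly among the odd vectors. Independently of $\sigma$, let $y$ be the unit vector $e_j$ with conditional probability $1/d$ for each $y_j$ in $S$, and let $y=0$ otherwise.

We have $x(\tau)\le d-1$ whenever $\tau\ne\sigma$. In the first case $L\le1$ and $y_j\le\varepsilon$, and in the second case $L\le\varepsilon$ and $y_j\le1$. Hence $X^S\in Q$.

Consider a set $H$ with $|H|\le d$ and $|H\setminus S|\le1$.

- If $H$ contains no $y$-variable, its moment does not depend on $S$, because the law of $\sigma$ does not.
- If $H$ contains at least two $y$-variables, one of them lies in $S$, and the moment is zero.
- If $H$ contains exactly one, say $y_j$, the moment is $\alpha$ times a moment of at most $d-1$ of the $x$-variables. The latter is taken over odd vectors if $y_j$ is in $S$, and over even vectors otherwise. These agree, since any $d-1$ signs are uniform under both laws.

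Lemma 1 applies and gives a point with $s_i=1$ and $L=q\alpha$.

*The RLT bound.* Let $\Lambda$ come from a symmetric solution. Multiplying $1-s_i$ by $x_{i,+}$ shows that $\Lambda(x_{i,+}x_{i,-})=0$. Since $0\le w_{H\cup\{j\}}\le w_H$, the functional vanishes on every monomial containing this pair. Under $\Lambda$, we may therefore replace a factor $1-s_i$ by $(1-x_{i,+})(1-x_{i,-})$, provided the degree remains at most $d+1$.

Let $\Pi_k=s_1\cdots s_k$, with $\Pi_0=1$, so that

$$1-\Pi_k=\sum_{i=1}^k(1-s_i)\,\Pi_{i-1}.\tag{10}$$

For $k\le d-1$, the replacement turns the right-hand side into a sum of products $F$ of degree at most $d$. By (6),

$$\Lambda(g)\ge\Lambda(\Pi_kg)\qquad\text{for every slack }g\text{ and every }k\le d-1.\tag{11}$$

Write $\Pi=\Pi_{d-1}$. Apply (11) to $g=1-s_i$ with $k=i-1$, for each $i<d$, and to $g=2-s_d-L$ with $k=d-1$. Adding these inequalities and using (10), we obtain

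$$d+1-\Lambda\Big(\sum_is_i+L\Big)\ \ge\ \Lambda(1-\Pi)+\Lambda\big(\Pi(2-s_d-L)\big)\ =\ 1+\Lambda\big(\Pi(1-s_d-L)\big).\tag{12}$$

Now $\Pi$ is the sum of the monomials $G=\prod_{i<d}x_{i,\sigma_i}$ over $\sigma\in\{+,-\}^{d-1}$. Fix one of them. Let $a$ and $a'$ be the variables of the last pair that complete $\sigma$ to an even and to an odd vector, respectively.

Multiplying the corresponding constraint (9) by $Gy_j$ gives $\Lambda(Gy_ja)\le\varepsilon\Lambda(Gy_j)$. Summing over $j$ and using the constraint $L\le1$, we get

$$\Lambda(GaL)\le\varepsilon\Lambda(GL)\le\varepsilon\Lambda(G).$$

Multiplying the corresponding constraint (8) by $G(1-a)$, and using $\Lambda(Gaa')=0$, gives

$$0\le\Lambda\big(G(1-a)(1+\varepsilon-a'-L)\big)=\Lambda\big(G(1-s_d-L)\big)+\varepsilon\Lambda\big(G(1-a)\big)+\Lambda(GaL).$$

Hence $\Lambda(G(1-s_d-L))\ge-2\varepsilon\Lambda(G)$. Taking $g=1$ in (11) gives $\Lambda(\Pi)\le1$. Summing over $G$, we conclude that the right-hand side of (12) is at least $1-2\varepsilon$. ∎

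The linear relaxation of this example has value $d+1$, and the integer optimum is at least $d$. So, as $q\to\infty$, the fraction of the integrality gap closed at rank $d$ tends to 0 for DRL\* and to 1 for RLT.

For different ranks a simpler example suffices. Let $1\le r<d$, and maximize the sum of $d+1$ binary variables subject to

$$\sum_{j\in K}x_j\le r+1-\varepsilon\qquad\text{for all }K\text{ with }|K|=r+1.\tag{13}$$

**Proposition 3.** *For the problem (13), $z(\mathrm{RLT}^r)\ge(d+1)(1-\varepsilon)$ and $z(\mathrm{DRL}^d)\le r$.*

**Proof.** For $|S|=r$, let $X^S$ have independent binary coordinates of mean $1-\varepsilon$ on $S$, and the value $1-\varepsilon$ elsewhere. It satisfies (13). Lemma 1, with $w_H=(1-\varepsilon)^{|H|}$, shows that $(1-\varepsilon)\mathbf 1\in\mathrm{RLT}^r$.

In a rank $d$ solution, constraint (13) applied to $\theta^K\in C$ gives $w_K=0$. Fix an index $j$ and let $S=E\setminus\{j\}$. Give mass $\Theta^{J,S}_j$ to the set $J\cup\{j\}$ and mass $\Theta^{J,S}_0-\Theta^{J,S}_j$ to the set $J$, for each $J\subseteq S$. By (3)–(5), this is a probability distribution whose moments of degree at most $d$ are the $w_H$. It is therefore supported on sets of size at most $r$, and $\sum_ix_i\le r$. ∎

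### 3.2. Restoring the symmetry conditions

We now turn any DRL\* solution into an RLT solution. The idea is to switch variables off at random, in such a way that no product subject to a symmetry condition survives.

**Theorem 4.** *For every packing problem and all $1\le r\le d$,*

$$\frac r{d+1}\,\mathrm{DRL}^r\subseteq\mathrm{RLT}^d.$$

**Proof.** Let $\theta$ be a rank $r$ solution for $x$. For $0\le h\le d+1$ put $\pi_h=\binom rh/\binom{d+1}h$, which is zero for $h>r$. For $|H|\le d$ and $j\in N$ define

$$\eta^H_0=\pi_{|H|}\,\theta^H_0,\qquad\eta^H_j=\pi_{|H\cup\{j\}|}\,\theta^H_j.\tag{14}$$

A term with coefficient zero is read as zero, so only defined entries of $\theta$ occur. We have $\eta^\emptyset=(1,\frac r{d+1}x)$.

For $j\in E$, the entry $\eta^H_j$ equals $\pi_{|H\cup\{j\}|}\theta_0^{H\cup\{j\}}$ if $|H\cup\{j\}|\le r$, and zero otherwise. Thus $\eta$ satisfies (3) and is symmetric.

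To prove (4), fix $J\subseteq S$ with $|S|=d$. Let $*$ be a new element, and let $T$ be a uniformly random $r$-element subset of $S\cup\{*\}$. Put $\bar\jmath=j$ for $j\in S$, and $\bar\jmath=*$ for $j\in N\setminus S$. For $H\subseteq S$,

$$\pi_{|H|}=\Pr(H\subseteq T),\qquad\pi_{|H\cup\{j\}|}=\Pr(H\cup\{\bar\jmath\}\subseteq T).$$

Substituting these expressions in (14) gives

$$\sum_{J\subseteq H\subseteq S}(-1)^{|H\setminus J|}\,\eta^H=\mathbb E\,V_T.$$

Here $V_T=0$ if $J\not\subseteq T$. Otherwise, $V_T$ is obtained from $\Theta^{J,S\cap T}$ by setting to zero the coordinates $j\in N$ with $\bar\jmath\notin T$.

Since $|S\cap T|\le r$, we have $\Theta^{J,S\cap T}\in C$. By (2), every $V_T$ lies in $C$, and so does their mean. ∎

**Corollary 5.** *For every $d\ge1$, $\rho(\mathrm{DRL}^d,\mathrm{RLT}^d)=(d+1)/d$. For $1\le r<d$, we have $\rho(R,R')=(d+1)/r$ whenever $R\in\{\mathrm{DRL}^r,\mathrm{RLT}^r\}$ and $R'\in\{\mathrm{DRL}^d,\mathrm{RLT}^d\}$.*

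**Proof.** At each rank, the RLT closure is contained in the DRL\* closure. The upper bounds therefore follow from Theorem 4, and the lower bounds from Propositions 2 and 3 as $q\to\infty$. ∎

## 4. Worst-case ratio between the L&P and DRL\* closures

Throughout this section $d\ge2$. Again, we give the examples first and the general inclusions afterwards.

### 4.1. Examples on which L&P loses a factor of order $d$

Let $B\subseteq[0,1]^\ell$, with $\ell\ge d$, be the relaxation of a packing problem in binary variables $u_1,\dots,u_\ell$, and let $U=\frac1\ell\sum_iu_i$. With $q$, $\varepsilon$ and $L$ as in Section 3.1, add binary variables $y_1,\dots,y_{q^2}$ and consider the system

$$u\in B,\qquad L\le1,\qquad y_j+\varepsilon U\le1+\varepsilon^2\ \text{ for all }j.\tag{15}$$

In this subsection, the indices $i,i'$ refer to $u$-variables and $j$ refers to $y$-variables.

**Lemma 6.** *The system (15) has the following properties.*

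*(a) If $\bar u$ belongs to the rank $k$ L&P closure of $B$ and $p=q/(q+k)$, then $(p\bar u,p\varepsilon\mathbf 1)\in\mathrm{L\&P}^k$. At this point $L=p$.*

*(b) Every rank $d$ solution satisfies*

$$dU+L\le1+d\varepsilon+\binom d2W,$$

*where $W$ is the average of $w_{ii'}$ over all pairs $i\ne i'$.*

**Proof.** (a) Fix a set $S$ of at most $k$ variables. With probability $p$, draw $u$ from a decomposition of $\bar u$ in $B$ that is binary on the $u$-variables of $S$, and put $y_j=0$ on $S$ and $y_j=\varepsilon$ off $S$. For each $y_j$ in $S$, take $(u,y)=(0,e_j)$ with probability $p\varepsilon=1/(q+k)$. Take the origin with the remaining probability. All these points satisfy (15), and their mean is as stated.

(b) Since $d\ge2$, condition (3) gives $\theta^{\{j\}}_i=\theta^{\{i\}}_j=w_{ij}$. The last constraint of (15), applied to $\theta^{\{j\}}\in C$, yields

$$\frac1\ell\sum_iw_{ij}\le\varepsilon w_j.\tag{16}$$

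Let $S$ consist of $d$ of the $u$-variables. By (5), nonnegativity and the Bonferroni inequalities,

$$\Theta^{\emptyset,S}_j\ge w_j-\sum_{i\in S}w_{ij},\qquad\Theta^{\emptyset,S}_0\le1-\sum_{i\in S}w_i+\sum_{\{i,i'\}\subseteq S}w_{ii'}.$$

The constraint $L\le1$ gives $\varepsilon\sum_j\Theta^{\emptyset,S}_j\le\Theta^{\emptyset,S}_0$. Averaging over $S$ and using (16), we obtain

$$(1-d\varepsilon)L\le1-dU+\binom d2W.$$

The claim follows because $L\le1$. ∎

**Proposition 7.** *For all $k\ge1$ and $d\ge2$, $\rho(\mathrm{L\&P}^k,\mathrm{DRL}^d)\ge(d+2)/2$. For $d\ge3$, $\rho(\mathrm{L\&P}^2,\mathrm{DRL}^d)\ge(d+3)/2$.*

**Proof.** For the first claim, let $q\ge\max\{k,d,3\}$ and $\ell=q^2$. Define $B$ by

$$u_i+\varepsilon U\le1+\varepsilon^2\qquad\text{for all }i.$$

For $|S|\le k$, the points $\chi^S$, $(1-\varepsilon)(\mathbf 1-\chi^S)$ and $0$ lie in $B$ and are binary on $S$. Combining them with weights $\frac{1-\varepsilon}2$, $\frac12$ and $\frac\varepsilon2$ gives $\bar u=\frac{1-\varepsilon}2\mathbf 1$. For the objective $dU+L$, Lemma 6(a) then gives

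$$z(\mathrm{L\&P}^k)\ge p\Big(\frac{d(1-\varepsilon)}2+1\Big).$$

In a rank $d$ solution, the $i$th constraint of $B$ applied to $\theta^{\{i\}}$ gives $\sum_{i'\ne i}w_{ii'}\le(q-1)w_i$. Hence $W\le\varepsilon$, and Lemma 6(b) gives $z(\mathrm{DRL}^d)\le1+\binom{d+1}2\varepsilon$. Letting $q\to\infty$ proves the claim.

For the second claim, let $B$ be given by (13) with $r=2$, so that $\ell=d+1$, and take the objective $\frac{d+1}2U+L$. By the proof of Proposition 3 we may use $\bar u=(1-\varepsilon)\mathbf 1$. Thus

$$z(\mathrm{L\&P}^2)\ge p\Big(\frac{(d+1)(1-\varepsilon)}2+1\Big).$$

In a rank $d$ solution, $w_K=0$ for every triple $K$ of $u$-variables. Let $S$ consist of all $u$-variables except $u_i$. For $H\subseteq S$ with $|H|\ge2$, choose a pair $H'\subseteq H$. Then $0\le\theta^H_i\le\theta^{H'}_i=0$. Consequently,

$$0\le\Theta^{\emptyset,S}_i=w_i-\sum_{i'\ne i}w_{ii'}.$$

This gives $W\le U/d$, so $z(\mathrm{DRL}^d)\le1+d\varepsilon$ by Lemma 6(b). Let $q\to\infty$. ∎

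### 4.2. From L&P solutions to RLT solutions

The blocks of an L&P solution need not agree on any product of two or more variables. We therefore work with the Fréchet lower bounds on these products, which depend only on $x$. For $H\subseteq E$, let

$$f(H)=\max\Big\{0,\ 1-\sum_{i\in H}(1-x_i)\Big\}.$$

This function is nonincreasing in $H$, with $f(\emptyset)=1$ and $f(\{i\})=x_i$. Put $\varphi^\emptyset=(1,x)$. For $H\ne\emptyset$, define $\varphi^H$ by

$$\varphi^H_0=f(H),\qquad\varphi^H_j=f(H\cup\{j\})\ \text{ for }j\in E,\qquad\varphi^H_j=0\ \text{ for }j\in N\setminus E.$$

**Lemma 8.** *For a packing problem, if $x\in\mathrm{L\&P}^k$ and $|H|\le k$, then $\varphi^H\in C$.*

**Proof.** We may assume that $H\ne\emptyset$ and $f(H)>0$. Write $x=\mathbb EX$, where $X\in Q$ is binary on $H$. By the union bound, the event that $X_i=1$ for all $i\in H$ has probability at least $f(H)$. Let $v\in Q$ be the conditional mean of $X$ given this event.

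Then $v_j=1$ for $j\in H$, and $f(H)(1-v_j)\le1-x_j$ for $j\in E\setminus H$. Since $v\ge0$, it follows that $f(H)v_j\ge f(H\cup\{j\})$ for all $j\in E$. Now apply (2) to $f(H)(1,v)$. ∎

The next lemma reduces the RLT constraints to scalar inequalities that do not involve $A$ or $b$. Let $t_0=1$ and $t_1,\dots,t_{d+1}\ge0$, with $t_h=0$ for $h>k$. For $J\subseteq K\subseteq E$ with $|K|\le d+1$, put

$$\mu(J,K)=\sum_{J\subseteq H\subseteq K}(-1)^{|H\setminus J|}\,t_{|H|}f(H).$$

**Lemma 9.** *For a packing problem, let $x\in\mathrm{L\&P}^k$ and suppose that*

$$\mu(J,S)\ge t_{|J|+1}f(J)\qquad\text{for all }J\subseteq S\subseteq E,\ |S|=d.\tag{17}$$

*Then $t_1x\in\mathrm{RLT}^d$.*

**Proof.** Put $w_H=t_{|H|}f(H)$, $\theta^H_0=w_H$, and $\theta^H_j=w_{H\cup\{j\}}$ for $j\in E$. For $j\in N\setminus E$, put $\theta^\emptyset_j=t_1x_j$ and $\theta^H_j=0$ for $H\ne\emptyset$. This family is symmetric, satisfies (3), and has $\theta^\emptyset=(1,t_1x)$.

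We first show, by downward induction on $|J|$, that

$$0\le\mu(J,K)\le w_J\qquad\text{for all }J\subseteq K,\ |K|=d+1.\tag{18}$$

This is clear for $J=K$. Otherwise choose $j\in K\setminus J$. By (17) and the induction hypothesis,

$$\mu(J,K)=\mu(J,K\setminus\{j\})-\mu(J\cup\{j\},K)\ge t_{|J|+1}\big(f(J)-f(J\cup\{j\})\big)\ge0.$$

The upper bound then follows from $w_J=\sum_{J\subseteq J'\subseteq K}\mu(J',K)$.

We now check (4). If $|J|>k$ or $f(J)=0$, then $\Theta^{J,S}=0$. Otherwise $\varphi^J\in C$ by Lemma 8, and hence $(1,\chi^J)\in C$ by (2). By (17), the cone $C$ contains

$$t_{|J|+1}\,\varphi^J+\big(\mu(J,S)-t_{|J|+1}f(J)\big)\,(1,\chi^J).\tag{19}$$

We compare this vector with $\Theta^{J,S}$ coordinate by coordinate.

- They agree in coordinate $0$, on $J$, and on $N\setminus E$.
- On $S\setminus J$, the vector $\Theta^{J,S}$ is zero.
- For $j\in E\setminus S$, we have $\Theta^{J,S}_j=\mu(J\cup\{j\},S\cup\{j\})$. By (18), this lies between zero and $w_{J\cup\{j\}}$, which is the $j$th coordinate of (19).

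Property (2) now gives $\Theta^{J,S}\in C$. ∎

**Theorem 10.** *For every packing problem,*

$$\frac2{d+3}\,\mathrm{L\&P}^2\subseteq\mathrm{RLT}^d\quad\text{if }d\ge2,\qquad\qquad\frac2{d+2}\,\mathrm{L\&P}^3\subseteq\mathrm{RLT}^d\quad\text{if }d\ge8.$$

**Proof.** We apply Lemma 9 with $(t_1,t_2,t_3)=\lambda(1,\beta,\gamma)$ and $t_h=0$ for $h\ge4$. Suppose that $\beta,\gamma\ge0$ satisfy

$$(d-1)\gamma\le\beta,\qquad d\beta\le1+\binom{d-1}2\gamma,\tag{20}$$

and set

$$\nu=\min\Big\{1,\ (d-1)\Big(\beta-\frac{d-2}3\gamma\Big)\Big\}\in[0,1],\qquad\lambda=\frac1{1+d-\nu d/2}.$$

We verify (17) according to the size of $J$.

*Case $|J|\ge3$.* The right-hand side of (17) is zero, and $\mu(J,S)=t_{|J|}f(J)\ge0$.

*Case $|J|=2$.* Since $f$ is nonincreasing, (20) gives

$$\mu(J,S)\ge\lambda\big(\beta-(d-2)\gamma\big)f(J)\ge\lambda\gamma f(J).$$

*Case $J=\{i\}$.* For $j\in S\setminus\{i\}$, let $D_j=\min\{x_i,1-x_j\}$. Then $f(\{i,j\})=x_i-D_j$ and $f(\{i,j,l\})\ge x_i-D_j-D_l$. By (20),

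$$\frac{\mu(J,S)}\lambda\ge\Big(1-(d-1)\beta+\binom{d-1}2\gamma\Big)x_i+\big(\beta-(d-2)\gamma\big)\sum_jD_j\ \ge\ \beta x_i.$$

*Case $J=\emptyset$.* Let $F_h$ be the sum of $f(H)$ over the $h$-element subsets $H$ of $S$. The value of $f$ on a triple is at most its average over the three pairs in that triple, so $F_3\le\frac{d-2}3F_2$. Summing $f(\{i,j\})\ge x_i+x_j-1$ over all pairs gives $F_2\ge(d-1)(F_1-d/2)$. Since $F_2\ge0$ and $F_1\le d$,

$$F_1-\beta F_2+\gamma F_3\ \le\ F_1-\frac{\nu F_2}{d-1}\ \le\ (1-\nu)F_1+\frac{\nu d}2\ \le\ d-\frac{\nu d}2.$$

Therefore $\mu(\emptyset,S)\ge1-\lambda(d-\nu d/2)=\lambda$.

It remains to choose the parameters. For the first inclusion, take $k=2$, $\beta=1/d$ and $\gamma=0$. Then (20) holds, $\nu=(d-1)/d$ and $\lambda=2/(d+3)$.

For the second inclusion, take $k=3$, $\beta=2/(d+2)$ and $\gamma=\beta/(d-1)$. Both conditions in (20) hold with equality, and

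$$(d-1)\Big(\beta-\frac{d-2}3\gamma\Big)=\frac{4d-2}{3d+6}.$$

This is at least 1 for $d\ge8$, so $\nu=1$ and $\lambda=2/(d+2)$. ∎

**Corollary 11.** *Let $k,d\ge2$ and $R'\in\{\mathrm{DRL}^d,\mathrm{RLT}^d\}$. Then*

$$\frac{d+2}2\le\rho(\mathrm{L\&P}^k,R')\le\frac{d+3}2.$$

*Equality holds on the left if $k\ge3$ and $d\ge8$, and on the right if $k=2$ and $d\ge3$.*

**Proof.** Combine Proposition 7 and Theorem 10 with the inclusions $\mathrm{RLT}^d\subseteq\mathrm{DRL}^d$ and $\mathrm{L\&P}^{k+1}\subseteq\mathrm{L\&P}^k$. ∎

## 5. Application to integrality ratios and pseudoboolean objectives

Theorem 4 carries integrality gaps from one rank to all higher ranks. If the rank $r$ DRL\* or RLT bound of a packing problem is $\Gamma$ times the integer optimum, then for every $d\ge r$ the rank $d$ RLT bound is at least $r\Gamma/(d+1)$ times that optimum.

Formula (14) is explicit, and it also controls nonlinear objectives. Consider maximizing, under packing constraints, a pseudoboolean function $\sum_Hc_H\prod_{j\in H}x_j$ of degree at most $h\le d$ with all $c_H\ge0$. Linearize it as $\sum_Hc_Hw_H$, without the auxiliary variables used in [10, Section 5].

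**Corollary 12.** *For such an objective, the rank $d$ DRL\* bound is at most $(d+1)/(d+1-h)$ times the rank $d$ RLT bound.*

**Proof.** For $r=d$, formula (14) yields a symmetric solution and multiplies each $w_H$ by $1-|H|/(d+1)$. ∎

## 6. Conclusion

On packing problems, dropping the symmetry conditions at rank $d$ costs a factor of exactly $1+1/d$ in the worst case. For $d\ge2$, passing further from DRL\* to L&P can cost a factor arbitrarily close to $(d+2)/2$, and for $d\ge8$ it never costs more. The contrast observed experimentally in [10] thus has a worst-case counterpart that grows with the rank. No similar guarantee for DRL\* is possible in terms of the fraction of the integrality gap closed, as Proposition 2 shows.

Several questions remain. The ratio $\rho(\mathrm{L\&P}^d,\mathrm{DRL}^d)$ is known only to within $1/2$ for $2\le d\le7$. We have not considered covering problems, or packing problems with a bounded number of rows. Finally, [10] asks how the first L&P closure of $\mathrm{RLT}^{d-1}$ compares with $\mathrm{RLT}^d$. For packing problems and $d\ge2$, Theorem 4 bounds their ratio by $(d+1)/(d-1)$, but we do not know its exact worst case.
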